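# AN IMPOSSIBILITY THEOREM FOR MEASURABLE OPTIMALITY CRITERIA IN DETERMINISTIC INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether any criterion for non-stationary infinite horizon optimization can avoid over-selectivity, under-selectivity and short-term bias at once. A criterion here is any preorder on bounded cost streams, and a strategy is optimal if its stream is at least as good as every feasible one. We require that a saving in one period be a strict improvement, but assume no additivity, continuity, completeness or equal treatment of periods.

We prove two impossibility theorems, each for problems with two states and complete reachability. If the criterion is Borel, then in some such problem it selects nothing, or only strategies that are infinitely worse than another. If it is stationary and its optimal first decisions depend measurably on the data, then in some such problem it selects nothing, or only strategies that are not average optimal. If a criterion of the second kind has optima in all two-state problems, including those with an irreversible move, then it fails to be average optimal for almost every choice of costs.

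For problems with bounded costs and bounded time reachability, we construct criteria showing that these results are sharp. In particular, the first theorem fails without the Borel hypothesis. Under the continuum hypothesis, the second fails without measurability.

## 1. Introduction

When total costs diverge, one must decide how cost streams are to be ranked before one can optimize. Schochetman and Smith (2005) identify three ways in which the choice can go wrong. A criterion may be *over-selective*, so that nothing is optimal. It may be *under-selective*, so that it ignores real differences between strategies. Finally, it may be *short-term biased* (their Remark 3.11). Overtaking, average and discounted optimality have the first, second and third defect, respectively.

Those authors propose efficiency as a remedy. They prove that efficient strategies are overtaking optimal under bounded time reachability, provided the discounted period costs tend to zero. Without that proviso, the only efficient strategy may be dominated period by period (Example 3.1). This leaves open whether some other criterion avoids all three defects.

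We answer this question for arbitrary rankings of cost streams, with each requirement in a weak form. Against over-selectivity, we ask for an optimal strategy only in problems with two states, bounded costs and complete reachability. Against under-selectivity, we ask only for *sensitivity*: lowering the cost of one period is a strict improvement. Against short-term bias, we ask either that an optimal strategy be *good* in the sense of Gale (1967), i.e., that it stay within a constant of the finite horizon optimal values, or merely that it be average optimal. We show that, among sensitive criteria:

- no Borel criterion always has a good optimal strategy (Theorem 4.1);
- no stationary criterion with measurable optimal decisions always has an optimal strategy that is average optimal (Theorem 5.1(i)); and
- if such a stationary criterion has optima in all two-state problems, including those in which one move is irreversible, then it misses the optimal average cost in almost every two-state problem (Theorem 5.1(ii)).

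Stationarity is the axiom of Koopmans (1960). We use it only through the principle of optimality.

We also show how close one can come, for all problems with bounded costs and bounded time reachability. There is an explicit non-stationary criterion whose loss diverges as slowly as one wishes (Theorem 6.1). There is an explicit stationary criterion with good optima whenever the data are eventually periodic (Theorem 6.3), so the obstruction comes from time-varying data. With the axiom of choice, there is a criterion that always has good optima (Theorem 6.4). With the continuum hypothesis, there is a stationary criterion that always has optima and selects only average optimal strategies (Theorem 6.6).

Section 2 gives the model and section 3 defines the properties of criteria. Sections 4 and 5 prove the two impossibility theorems, by Baire category and by ergodic theory, respectively. Section 6 contains the constructions and a summary.

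The closest earlier impossibility theorems concern complete rankings that treat all periods equally. If such a ranking is Paretian, then it cannot be continuous (Diamond (1965)) or real-valued (Basu and Mitra (2003)). It exists by the axiom of choice (Svensson (1980)), but cannot be constructed (Zame (2007), Lauwers (2010)). We assume neither completeness nor equal treatment, and our obstruction comes from the requirement that optima exist. Indeed, ranking by average cost and breaking ties by discounted cost is explicit, complete, Paretian and stationary.

Non-existence of optima is known for particular criteria. See Heal (1998) for the criterion of Chichilnisky (1996), and Flesch et al. (2026) for finitely additive evaluations. Jonsson (2023) asks which assumptions on preferences ensure the existence of optima. He and Neyman (2023) obtain positive results for finite Markov decision processes with stationary data, under translation invariance or additivity. The device of a saving that it always pays to postpone goes back to Gale (1967) and Koopmans (1967). Our main task is to show that a criterion with no prescribed form must be vulnerable to it.

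## 2. Problem Formulation

We use the model of Schochetman and Smith (2005, section 2), without discounting. A problem has a compact metrizable set $X$ of feasible strategies. A strategy $x$ incurs a cost $c_j(x)\ge0$ in period $j=1,2,\ldots$, and this cost is continuous in $x$. Period $j$ runs from time $j-1$ to time $j$. Write $c(x)=(c_j(x))_{j\ge1}$, and put

$$C_N(x)=\sum_{j=1}^Nc_j(x),\qquad V_N=\min_{x\in X}C_N(x),\qquad r_N(x)=C_N(x)-V_N .$$

We call $r_N(x)$ the *regret* of $x$. A strategy is *good* if its regret is bounded, and *lean* if $r_N(x)=o(N)$. The average cost of a stream $c$ is $A(c)=\limsup_N N^{-1}\sum_{j\le N}c_j$. A strategy is *average optimal* if it minimizes $A(c(x))$. Good strategies are lean, and lean strategies are average optimal.

Let $\mathcal R$ be the class of problems whose period costs are bounded by some $B$ and which have bounded time reachability with some constant $R$. We use reachability in the following form. For $x,y\in X$ and $K\ge1$, there is a strategy $y*_Kx$ that follows $y$ through period $K$ and follows $x$ after period $K+R$. Consequently,

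$$r_N(y*_Kx)\le r_K(y)+RB+r_N(x)-r_K(x),\qquad\forall N\ge K.\tag{2.1}$$

Let $v(m,n)=\min_x[C_n(x)-C_m(x)]$. The next lemma collects standard facts; for (iii), compare Leizarowitz (1985).

**2.1 Lemma.** *The following hold for each problem in $\mathcal R$.*

*(i) Some strategy has regret at most $RB$ at all times.*

*(ii) If $x$ is not good, then $r_N(x)\to\infty$.*

*(iii) If, for some $\tau\ge1$ and $m_0\ge1$, we have $v(m+\tau,n+\tau)=v(m,n)$ for all $n\ge m\ge m_0$, then $V_N-\lambda N$ is bounded for some $\lambda$.*

*Proof.* Taking $r_K(y)=0$ in (2.1) gives

$$r_K(x)\le r_N(x)+RB,\qquad\forall K\le N.\tag{2.2}$$

This proves (ii). It also proves (i), on taking a limit point of minimizers of $C_N$. For (iii), note that

$$0\le v(l,n)-v(l,m)-v(m,n)\le RB,\qquad \forall\, l\le m\le n.$$

Thus $a_k=v(m_0,m_0+k\tau)$ is superadditive and $a_k+RB$ is subadditive. Hence $a_k$ is within $RB$ of a linear function of $k$, and the claim follows. $\square$

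The hypothesis of (iii) holds if the data of the problem, including the sets of feasible states, are eventually periodic.

Our negative results concern a small subclass of $\mathcal R$. A *two-state problem* $P(\omega,s)$ has states $0,1$ and initial state $s$. In each period one chooses the next state freely. Going from $a$ to $a'$ in period $j$ costs $\omega_j(a,a')$, where $\omega$ is a bounded non-negative array. A change of state is called a *move*. A *one-way problem* is obtained from $P(\omega,0)$ by forbidding the move from $1$ to $0$.

## 3. Optimality Criteria

A *criterion* is a reflexive, transitive relation $\preceq$ on the bounded non-negative cost streams. We read $c\preceq d$ as "$c$ is at least as good as $d$." We write $c\prec d$ if, in addition, $d\preceq c$ fails. A strategy $x$ is *optimal* if $c(x)\preceq c(y)$ for all $y\in X$.

For a finite word $u$, let $(u,c)$ denote $u$ followed by $c$. Let $\sigma$ be the shift, so that $(\sigma c)_j=c_{j+1}$.

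**Sensitivity:** The criterion is *sensitive* if $c\prec d$ whenever $c\le d$ and the streams differ in exactly one period. By transitivity, the same then holds for finitely many periods. It is *Paretian* if $c\prec d$ whenever $c\le d$ and $c\ne d$.

**Stationarity:** The criterion is *stationary* if, for every $a\ge0$, we have $(a,c)\preceq(a,d)$ if and only if $c\preceq d$. In this case, each tail of an optimal strategy is optimal in the problem that remains.

**Regularity:** The criterion is *Borel* if $\{(c,d):c\preceq d\}$ is a Borel set for the product topology. It is *measurable* if, for all $s,s'$ and $B$, the following set is universally measurable: the arrays $\omega$ with entries in $[0,B]$ for which some optimal strategy of $P(\omega,s)$ goes first to $s'$. Since analytic sets are universally measurable, this holds whenever the pairs $(\omega,x)$ with $x$ optimal form a Borel set.

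**3.1 Example.** Start in state $0$. In period $j$, let staying cost $1$, let the move $0\to1$ cost $1/j$, and let the move $1\to0$ cost $3$.

The cheapest way to be in state $1$ at time $N$ is to move in period $N$. The cheapest way to be in state $0$ is never to move. Hence never moving is the only *efficient* strategy, i.e., the only one that reaches each of its states at least cost. Its stream $(1,1,1,\ldots)$ is dominated by the feasible stream $(1,\frac12,1,\ldots)$. Thus efficiency is not optimality for any sensitive criterion. Since weakly overtaking optima are efficient, there is no weakly overtaking optimum here.

**3.2 Examples.** Any two of our three requirements can be met on $\mathcal R$ by a stationary Borel criterion. Discounting is sensitive and always has optima. Overtaking is sensitive, and its optima are good. For the relation

$$c\sqsubseteq d\iff\sup_N\sum_{j\le N}(c_j-d_j)<\infty,\tag{3.1}$$

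the optimal strategies are exactly the good ones, and these always exist.

## 4. Borel Criteria

**4.1 Theorem.** *For every sensitive Borel criterion, there is a two-state problem with costs in $[0,3]$ in which no good strategy is optimal.*

By Lemma 2.1, either that problem has no optimal strategy, or every optimal $x$ satisfies $C_N(x)-C_N(y)\to\infty$ for every good $y$.

For the rest of this section, suppose to the contrary that $\preceq$ is a sensitive Borel criterion with a good optimal strategy in every two-state problem with costs in $[0,3]$. We shall show that, for suitable streams, it must prefer a larger saving to an earlier one. We then construct a version of Example 3.1 along such a stream.

For a word $u$ with entries in $[0,3]$, define $c\preceq_ud$ to mean $(u,c)\preceq(u,d)$. This criterion satisfies the same assumptions. To see this, precede a given problem by $|u|$ periods whose four costs all equal the corresponding entry of $u$. In the next period, give both states the costs of the intended initial state.

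Let $\Gamma=\{1,\frac12,\frac13,\ldots\}$ have the discrete topology, and let $\Omega=\Gamma^{\mathbb N}$. Write $[u]$ for the cylinder of streams in $\Omega$ that begin with $u$. We use the Baire category theorem and the fact that a non-meager Borel set is comeager in some cylinder (Kechris (1995), section 8).

A *finite change* of $z\in\Omega$ is an element of $\Omega$ that differs from $z$ in finitely many entries. If a set is comeager, then so is the set of points all of whose finite changes belong to it.

Call $y$ a *spoiling* of $z$ if, for some periods $j_1<t_1<\cdots<j_n<t_n$, it equals $3$ at each $j_i$, equals $0$ at each $t_i$, and agrees with $z$ elsewhere. Define the Borel set

$$G_u=\{z\in\Omega: z\preceq_uy\text{ for every spoiling }y\text{ of }z\}.$$

**4.2 Lemma.** *For some word $u$, the set $G_u$ is comeager.*

*Proof.* Given $z\in\Omega$, start in state $1$. Let staying cost $z_j$, let $1\to0$ cost $3$, and let $0\to1$ cost $0$. Each round trip costs at least $1$ more than staying, so a good optimal strategy moves finitely often. It ends in state $1$, since otherwise one more move would be a strict improvement.

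Its stream is therefore $(u,\sigma^{|u|}z)$, where $u$ is a word over $\Gamma\cup\{0,3\}$ and the strategy is in state $1$ from time $|u|$ on. Every spoiling of the tail is a feasible continuation, so $\sigma^{|u|}z\in G_u$.

Thus countably many sets $\sigma^{-|u|}G_u$ cover $\Omega$. Some $G_u$ is then non-meager, and hence comeager in a cylinder $[v]$. Since $(v,z)\in G_u$ implies $z\in G_{(u,v)}$, the set $G_{(u,v)}$ is comeager. $\square$

Replacing $\preceq$ by $\preceq_u$, we may assume that $G=G_\emptyset$ is comeager.

A *coupon problem* is specified by $z,p\in\Omega$ and a set of *renewal periods*. In state $0$, which is the initial state, one holds a coupon. In state $1$ one does not. Staying costs $z_j$. Using the coupon ($0\to1$) costs $p_j$, and buying one ($1\to0$) costs $3$. A renewal period is exceptional in that a coupon is supplied free: from either state, going to $0$ costs $z_j$ and going to $1$ costs $p_j$.

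Suppose $x$ makes finitely many purchases. Let $x^\circ$ be the strategy obtained by cancelling all purchases and all uses of purchased coupons. Each such use follows its own purchase. Hence $c(x)$ is obtained from a spoiling of $c(x^\circ)$ by raising finitely many entries. Therefore:

$$\text{if }x\text{ is optimal and }c(x^\circ)\in G,\text{ then }x^\circ\text{ is optimal.}\tag{4.1}$$

For $k\ge1$ and $t<t'$, say that $b\in\Omega$ is *$(k,t,t')$-ready* if $(b_t,b_{t'})=(1,\frac1{k+1})$. In this case, let $b^{k,t,t'}$ be $b$ with these two entries replaced by $(\frac1k,1)$. The new stream takes a smaller saving at an earlier date. Let $F(k,t,t')$ be the Borel set of ready $b$ for which $b\preceq b^{k,t,t'}$ fails.

**4.3 Lemma.** *For each $k$, every word $v$ over $\Gamma$ has an extension $u$ such that $F(k,t,t')\cap[u]$ is meager whenever $|u|<t<t'$.*

*Proof.* Suppose not. List the extensions of $v$ as $u_1,u_2,\ldots$, with each appearing infinitely often. Apply the supposition to sufficiently long extensions of the $u_i$. This gives periods

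$$|v|<t_1<t_1'<t_2<t_2'<\cdots$$

such that $F_i=F(k,t_i,t_i')$ is non-meager in $[u_i]$. Each union $\bigcup_{i\ge n}F_i$ is non-meager in every cylinder inside $[v]$, and so is comeager in $[v]$. We may thus choose $b\in[v]$ such that all its finite changes lie in $G$, and those in $[v]$ lie in infinitely many $F_i$.

Let $I$ be the infinite set of $i$ for which $b$ is $(k,t_i,t_i')$-ready. Form the coupon problem with renewal periods $t_i$, $i\in I$, and the following costs. Let $z=b$, except that $z_{t_i'}=1$ for $i\in I$. Let $p=z$, except that

$$p_{t_i}=\frac1k,\qquad p_{t_i'}=\frac1{k+1},\qquad\forall i\in I.$$

Using the coupon in period $t_i'$ for every $i\in I$, and doing nothing else, gives the stream $b$. From one renewal to the next, any other conduct costs at least $1/(k(k+1))$ more. A good optimal strategy $x$ therefore deviates from this conduct only finitely often. So $b'=c(x^\circ)$ is a finite change of $b$ lying in $[v]$, and $x^\circ$ is optimal by (4.1).

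For large $i\in I$, the stream $(b')^{k,t_i,t_i'}$ is feasible, so $b'\notin F_i$. For large $i\notin I$, the stream $b'$ is not ready, so again $b'\notin F_i$. This contradicts the choice of $b$. $\square$

*Proof of Theorem 4.1.* Remove from $G$ all those sets $F(k,t,t')\cap[u]$ that are meager. There are only countably many. Let $H$ be the comeager set of points all of whose finite changes lie in what remains. Choose dense open sets $O_n$ whose intersection is contained in $H$.

The conclusion of Lemma 4.3 passes to extensions of $u$. We can therefore choose words $v_n$ successively so that $[v_n]\subseteq O_n$, the word $v_n$ satisfies that conclusion for $k=2n$, and $v_{n+1}$ extends $(v_n,1)$. Their limit $z$ lies in $H$, and $z_{t_n}=1$ for $t_n=|v_n|+1$.

Consider the coupon problem with no renewals in which $p=z$, except that $p_{t_n}=1/(2n)$. A good strategy makes finitely many purchases. By (4.1), some optimal strategy makes none. Its stream is either $z$ or one of the streams $z^{(n)}$ obtained by replacing $z_{t_n}$ with $1/(2n)$.

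Now $z^{(1)}\prec z$. Next, let $b$ be obtained from $z$ by replacing $z_{t_{n+1}}$ with $1/(2n+1)$. Then $b$ is a finite change of $z$, lies in $[v_n]$, and is $(2n,t_n,t_{n+1})$-ready. By the definition of $H$, it is not in $F(2n,t_n,t_{n+1})$. Hence

$$z^{(n+1)}\prec b\preceq b^{2n,t_n,t_{n+1}}=z^{(n)},\qquad\forall n.$$

None of these streams is optimal, which is a contradiction. $\square$

**4.4 Remark.** The proof compares only streams that differ in finitely many periods. Suppose the criterion can compare any two such streams, as overtaking can. Then Theorem 4.1 remains true when "optimal" is weakened to mean that no feasible stream is strictly better.

## 5. Stationary Criteria

For stationary criteria, the unavoidable loss grows linearly. Let $\mu$ be the distribution under which the entries of $\omega$ are independent and uniform on $(0,1)$.

**5.1 Theorem.** *Let $\preceq$ be sensitive, stationary and measurable.*

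*(i) In some two-state problem, no strategy is both optimal and average optimal.*

*(ii) If every two-state problem and every one-way problem has an optimal strategy, then, for $\mu$-almost every $\omega$, the problem $P(\omega,0)$ has a unique optimal strategy, and it is not average optimal.*

Throughout this section, $\preceq$ is sensitive, stationary and measurable. We also assume that every two-state problem has an optimal strategy, since otherwise there is nothing to prove. We index the data by $j\in\mathbb Z$, so that a problem may start at any time.

The first lemma uses the threshold argument from the isolation lemma of Mulmuley et al. (1987).

**5.2 Lemma.** *Let $(\omega_j)$ be a bounded stationary process. Suppose each moving cost $\omega_j(s,1-s)$ has an atomless conditional distribution given all other entries. Then, almost surely, there is a unique optimal strategy from every time and state. These strategies obey $s_j=g_j(s_{j-1})$, where the map $g_j:\{0,1\}\to\{0,1\}$ is a fixed measurable function of $(\omega_j,\omega_{j+1},\ldots)$.*

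*Proof.* Fix all entries except $\theta=\omega_1(s,1-s)$. Suppose that, at the value $\theta$, an optimal strategy moves at once and has stream $(\theta,c)$. Let $d$ be the stream of any strategy that stays in period 1. For $\theta'<\theta$, we have

$$(\theta',c)\prec(\theta,c)\preceq d.$$

So staying is not optimal at $\theta'$. Both first decisions are therefore optimal for at most one value of $\theta$. By measurability and Fubini's theorem, the optimal first decision is almost surely unique. This holds simultaneously for all starting times and states. Since tails of optimal strategies are optimal, the claim follows. $\square$

The next result is the main step. It shows that average optimality on random problems forces the criterion to respect undiscounted sums over arbitrarily long intervals.

**5.3 Theorem.** *Suppose that, with positive $\mu$-probability, the optimal strategy of $P(\omega,0)$ is average optimal. Then there is a stationary process $b=(b_j)$, which is a shift-equivariant function of $\omega$, with the following properties.*

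*(a) We have $0<b_j<1$, and $b_j>1-\epsilon$ with positive probability for each $\epsilon>0$.*

*(b) Almost surely, the following holds. If $c$ and $d$ have entries in $(0,1)$, agree with $b$ from some period on, and satisfy $\sum_j(c_j-d_j)<0$, then $c\prec d$.*

*Proof.* **Step 1.** Call a two-sided state sequence an *orbit* if $s_j=g_j(s_{j-1})$ for all $j$. If $g_j$ is a constant map with positive probability, then almost surely there is exactly one orbit, and every optimal strategy eventually joins it. Otherwise, all the $g_j$ are almost surely bijections. There are then two orbits, and every optimal strategy is part of one.

The least cost of going from state $0$ at time $m$ to state $0$ at time $n$ is a stationary subadditive process. By the subadditive ergodic theorem (Kingman (1968)), $V_N/N$ converges almost surely to a constant $\lambda$, for every starting time and state. By Lemma 2.1, $\lambda$ is the optimal average cost.

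Call an orbit *minimizing* if its forward average cost is $\lambda$. The existence of a minimizing orbit is a shift-invariant event of positive probability. It therefore has probability one.

**Step 2.** Almost surely, each minimizing orbit is a cheapest path between any two of its points. The reason is the one familiar from the theory of minimizing measures (Mather (1991)).

If the claim fails, there are $L$ and $\epsilon>0$ such that, with positive probability, some minimizing orbit can be improved by $\epsilon$ on $[0,L]$ with its endpoints fixed. By the ergodic theorem, this happens on $[t,t+L]$ for a set of $t\ge0$ of positive density. There are at most two orbits. So one minimizing orbit can be improved on a family of disjoint intervals of positive upper density. Making all these improvements gives $\liminf V_N/N<\lambda$, which is impossible.

**Step 3.** Call period $j$ a *funnel* if $\omega_j(0,0)<1/5$ and its other three costs exceed $4/5$. A cheapest path across three consecutive funnels is in state $0$ at both interior times.

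To check this, suppose $q$ of its two endpoints are in state $1$. The path whose interior states are both $0$ costs less than $q+(3-q)/5$. Every other path costs more than $4(q+1)/5$, which is larger.

Three consecutive funnels occur arbitrarily far in the past, and orbits that meet coincide thereafter. So the minimizing orbit is unique. Let $b$ be its cost sequence. Then $b$ is shift-equivariant. It satisfies (a), because all four costs of a period exceed $1-\epsilon$ with positive probability.

**Step 4.** Fix $T\ge2$. Call $\eta=(\omega_j)_{j>T}$ *typical* if periods $T+1,T+2,T+3$ are funnels, and Lemma 5.2 and Steps 1–3 hold for almost every choice of $(\omega_j)_{j\le T}$. For typical $\eta$, let $z$ be the optimal cost stream from state $0$ at time $T$. It depends only on $\eta$. We claim that

$$u,v\in(0,1)^T,\quad\sum_iu_i<\sum_iv_i\quad\Longrightarrow\quad(u,z)\prec(v,z).\tag{5.1}$$

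Suppose first that, for some $j<T$,

$$u_j+u_{j+1}<v_j+v_{j+1},\qquad u_i<v_i,\quad\forall i\ne j,j+1.\tag{5.2}$$

For $1\le i\le T$, write $u_i'=\omega_i(0,0)$. Let $v'$ agree with $u'$, except that $v_j'=\omega_j(0,1)$ and $v_{j+1}'=\omega_{j+1}(1,0)$. Impose the following conditions:

- periods $-2,-1,0$ are funnels;
- $u_i<u_i'$ and $v_i'<v_i$ for all $i$;
- $u_j'+u_{j+1}'<v_j'+v_{j+1}'$; and
- every other cost in periods $1,\ldots,T$ exceeds all entries of $u'$ and $v'$.

By (5.2), these conditions define a non-empty open set in finitely many coordinates. As $\eta$ is typical, we can satisfy them while retaining Lemma 5.2 and Steps 1–3.

The minimizing orbit is then in state $0$ at times $-1$ and $T+1$. Staying in state $0$ is the unique cheapest path between these points. Hence the optimal strategy of $P(\omega,0)$ has stream $(u',z)$. The stream $(v',z)$ is also feasible, so

$$(u,z)\prec(u',z)\preceq(v',z)\prec(v,z).$$

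For general $u,v$ as in (5.1), put $\epsilon=\sum_i(v_i-u_i)/(T(T-1))$. Let $e_i$ be the unit vectors and $\mathbf 1$ their sum. The vector $u-v+(T-1)\epsilon\mathbf 1$ has sum zero. Hence, for suitable numbers $a_j$,

$$u-v=\sum_{j=1}^{T-1}d^j,\qquad d^j=a_j(e_j-e_{j+1})-\epsilon\mathbf 1 .$$

Go from $v$ to $u$ by adding $d^1/m,\ldots,d^{T-1}/m$ in turn, $m$ times over. For large $m$, this path stays in $(0,1)^T$. Each step satisfies (5.2), so transitivity gives (5.1).

By Fubini's theorem, almost surely $(\omega_j)_{j>T}$ is typical whenever its first three periods are funnels. Also, there are arbitrarily large $T$ for which periods $T,\ldots,T+3$ are all funnels. For such $T$, the minimizing orbit is in state $0$ at time $T$, so $z=(b_j)_{j>T}$. Now (b) follows from (5.1). $\square$

*Proof of Theorem 5.1.* If the hypothesis of Theorem 5.3 fails, both parts follow from Lemma 5.2. Suppose it holds, and let $b$ be the resulting process. Take variables $\theta_j,\rho_j$ that are uniform on $(0,1)$ and independent of each other and of $\omega$. Define new data by

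$$\tilde\omega_j(0,0)=\tilde\omega_j(1,1)=b_j,\qquad\tilde\omega_j(0,1)=\theta_jb_j,\qquad\tilde\omega_j(1,0)=b_j+2+\rho_j.$$

These data are a shift-equivariant function of an independent, identically distributed sequence, so they are stationary and ergodic. They satisfy the hypothesis of Lemma 5.2. Let $\tilde g_j$ be their optimal decision maps.

A strategy from state $0$ that moves only in period $t$ saves $(1-\theta_t)b_t$ relative to never moving. Almost surely, these savings are all less than $1$ and have supremum $1$. By Theorem 5.3(b), almost surely,

$$\text{each strategy with at most one move is strictly worse than another such strategy.}\tag{5.3}$$

In particular, the one-way problem with these data has no optimal strategy. So this case cannot arise under the assumption of (ii), and (ii) is proved.

In $P(\tilde\omega,0)$, statement (5.3) forces the optimal strategy to move at least twice. The events $\{\tilde g_j(0)=1\}$ and $\{\tilde g_j(1)=0\}$ therefore both have positive probability. By ergodicity, for some $\ell\ge1$, so does

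$$E_j=\{\tilde g_j(0)=1,\ \tilde g_{j+\ell}(1)=0\}.$$

On $E_j$, the optimal strategy cannot remain in either state throughout periods $j,\ldots,j+\ell$. The events $E_j$ occur with positive density, so its moves have positive lower density. Each round trip costs at least $1$ more than staying. Hence the average cost of the optimal strategy almost surely exceeds $\mathbb Eb_1$, which is the average cost of never moving. This proves (i). $\square$

## 6. Existence of Criteria

We now return to the whole class $\mathcal R$. All criteria constructed in this section are Paretian.

Our first result shows that bounded regret is the exact threshold in Theorem 4.1, and that stationarity is needed in Theorem 5.1. Its existence part is essentially Theorems 4.1 and 4.3 of Schochetman and Smith (2005), applied to weighted costs.

**6.1 Theorem.** *Let $h(N)\ge0$ be non-decreasing and unbounded. There is a Paretian criterion, both Borel and measurable, for which every problem in $\mathcal R$ has an optimal strategy and every optimal $x$ satisfies $r_N(x)\le2RB(1+h(N))$.*

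*Proof.* Put $w_j=e^{-h(j)}$. Let $c\preceq d$ mean that $\liminf_N\sum_{j\le N}w_j(d_j-c_j)\ge0$. This criterion is Borel and Paretian. Write $W_K(x)=\sum_{j\le K}w_jc_j(x)$. Then $x$ is optimal if and only if

$$W_K(x)\le W_K(y)+RBw_{K+1},\qquad\forall K\ge1,\ \forall y\in X.\tag{6.1}$$

Sufficiency holds because $w_K\to0$. Necessity follows by comparing $x$ with $y*_Kx$. The same comparison shows that a minimizer of $W_N$ satisfies (6.1) for $K\le N$, so any limit point of such minimizers is optimal. For two-state problems with costs in $[0,B]$, condition (6.1) is closed in $(\omega,x)$. This gives measurability.

Let $x$ be optimal, fix $y$ and $N$, and put

$$T_K=\sum_{K<j\le N}w_j(c_j(x)-c_j(y)).$$

Comparison with $(x*_Ky)*_Nx$ gives $T_K\le2RBw_{K+1}$ for $1\le K<N$. The case $K=0$ follows from (6.1). Summing by parts,

$$C_N(x)-C_N(y)=\frac{T_0}{w_1}+\sum_{K=1}^{N-1}T_K\Big(\frac1{w_{K+1}}-\frac1{w_K}\Big)\le2RB\Big(1+\log\frac{w_1}{w_N}\Big).\qquad\square$$

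The remaining constructions compare a stream $c$ with a reference stream $z$. For $k\ge0$, define

$$m_k(c)=\sup_{N\ge k}\sum_{k<j\le N}(c_j-z_j),\qquad n_k(c)=\#\{j>k:c_j>z_j\},$$

and let $D(c)=\sum_j2^{-j}c_j$. The quantity $m_k$ is the least initial credit used in energy games (Bouyer et al. (2008)). Define two *keys*,

$$\kappa^z(c)=(m_0(c),m_1(c),\ldots;D(c)),\qquad\nu^z(c)=(n_0(c),n_1(c),\ldots;D(c)).$$

Keys are compared lexicographically, with $D$ used only when all other entries agree. We write $\kappa^\lambda$ when $z$ is the constant $\lambda$.

**6.2 Lemma.** *Each of the two keys has the following properties.*

*(i) If $c\le d$ and $c\ne d$, then $c$ has a strictly smaller key than $d$.*

*(ii) The key attains its minimum over the strategies of any problem in $\mathcal R$.*

*(iii) The comparison of $c$ with $d$ is unchanged if the same entry is prefixed to both, and any entry is prefixed to $z$.*

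*Proof.* Part (i) is clear. The functions $m_k$ and $n_k$ are lower semi-continuous. Minimizing them in turn gives a decreasing sequence of non-empty compact sets, and $D$ attains its minimum on the intersection. This proves (ii).

For (iii), prefix $a$ to the stream and $z_0$ to the reference. The key acquires a new first entry, either $\max(0,a-z_0+m_0)$ or $\mathbf 1_{\{a>z_0\}}+n_0$. This is a non-decreasing function of the old first entry. The other entries are retained, except that $D$ becomes $(a+D)/2$. $\square$

**6.3 Theorem.** *There is a complete, Paretian, stationary Borel criterion with the following property. In every problem in $\mathcal R$ for which $V_N-\lambda N$ is bounded for some $\lambda$, optimal strategies exist and are all good. This includes the problems in $\mathcal R$ with eventually periodic data.*

*Proof.* Rank streams first by $A(c)$ and then by $\kappa^{A(c)}(c)$. This criterion is complete and Borel. By Lemma 6.2, it is Paretian and stationary.

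In a problem as stated, the least average cost is $\lambda$. The good strategies are exactly those with $m_0<\infty$ for the reference $\lambda$. A minimizer of $\kappa^\lambda$ is therefore good, and so it is optimal. Every optimal strategy has the same key, and hence is good. $\square$

**6.4 Theorem.** *Assume the axiom of choice. There is a complete Paretian criterion for which, in every problem in $\mathcal R$, optimal strategies exist and are all good.*

*Proof.* The relation (3.1) partially orders its equivalence classes. Extend this to a linear order (Szpilrajn (1930)), and choose a reference stream $z$ in each class. Rank streams first by class and then by $\kappa^z$. This criterion is complete and Paretian.

In any problem in $\mathcal R$, the good strategies are those in the least feasible class. They are also those with $m_0<\infty$ for the reference of that class. The proof ends as in Theorem 6.3. $\square$

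To obtain stationarity as well, we must choose references in a way that commutes with the shift. A *window* is a finite stretch $(c_j)_{m<j\le n}$ of a stream, together with its dates. For a given problem, call a family of windows *cheap* if, for some function $\rho(N)=o(N)$, it has arbitrarily late members that occur in strategies with regret bounded by $\rho$.

**6.5 Lemma.** *Fix a problem in $\mathcal R$.*

*(i) Given countably many cheap families, some lean strategy contains arbitrarily late windows from each of them.*

*(ii) If $m>R$, any feasible window of cost $v(m,n)$ occurs in a strategy with regret at most $6RB$.*

*Proof.* (i) List the families so that each appears infinitely often, with bounds $\rho_1,\rho_2,\ldots$. Start with a good strategy $y^0$. Given a lean $y^{i-1}$, choose $K_i$ beyond all windows used so far, and so large that

$$r_{K_i}(y^{i-1})+RB\le K_i/i,\qquad\rho_i(N)\le N/i,\quad\forall N\ge K_i.$$

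Choose $x$ with regret bounded by $\rho_i$ that contains a window of the $i$th family after time $K_i+R$. Put $y^i=y^{i-1}*_{K_i}x$. By (2.1), this strategy is lean and $r_N(y^i)\le2N/i$ for $N\ge K_i$. The limit of the $y^i$ has the required properties.

(ii) Let $x$ contain the window. Since $v(m,n)\le V_n-V_m$, we have $r_n(x)\le r_m(x)$. By (2.2), it follows that $r_N(x)\le r_{m-R}(x)+2RB$ for $N\le n$. Take $y$ as in Lemma 2.1(i). By (2.1), the strategy $(y*_{m-R}x)*_ny$ has regret at most $6RB$. $\square$

**6.6 Theorem.** *Assume the axiom of choice and the continuum hypothesis. There is a complete, Paretian, stationary criterion for which, in every problem in $\mathcal R$, optimal strategies exist and are all average optimal.*

*Proof.* Preorder streams by the relation $\limsup_NN^{-1}\sum_{j\le N}(c_j-d_j)\le0$. In this proof, a *class* is an equivalence class of this preorder. Fix a linear extension of the order on classes. Shifting a stream does not change its class. In each problem, the lean strategies are those in the least feasible class.

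Let $E$ be the set of streams that lie in the class of a constant $\lambda$ and have $m_0<\infty$ for that reference. Call a problem *easy* if some lean strategy has its stream in $E$.

We use bounded two-sided sequences as references. The class of such a sequence $z$ is that of $(z_j)_{j\ge1}$. Write $c\le^*z$ if $c_j\le z_j$ for all large $j$. For a problem $P$, let $H(P)$ be the set of $z$ in the class of its lean strategies such that $c(x)\le^*z$ for some strategy $x$. Any such $x$ is lean.

**Step 1.** *If $\sigma^\tau H(P)=H(P)$ for some $\tau>0$, then $P$ is easy.*

By Lemma 2.1, it suffices to show that $v(m,n)$ is eventually $\tau$-periodic. Suppose not. Then, for one of $\tau'=\pm\tau$, there are arbitrarily late intervals with

$$v(m,n)<v(m+\tau',n+\tau').$$

By Lemma 6.5, some lean strategy attains the cost $v(m,n)$ on arbitrarily late intervals of this kind. Extend its stream to a two-sided sequence $z\in H(P)$. No feasible stream lies eventually below $\sigma^{-\tau'}z$. This contradicts $\sigma^{-\tau'}z\in H(P)$.

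**Step 2.** *There is a shift-invariant set $Z$ of references, with a shift-invariant linear order, such that $Z\cap H(P)$ has a least element whenever $P$ is not easy.*

Both $H(P)$ and the property of being easy depend only on the compact set of feasible streams. There are only continuum many such sets. By the continuum hypothesis, we can list the problems that are not easy so that each has countably many predecessors.

We enlarge $Z$ by transfinite induction, adding at most countably many elements at each stage. We never displace the least element for a problem already treated. Let $P$ be the current problem. If $Z\cap H(P)$ has a least element, do nothing.

Otherwise, let $\mathcal H$ be the countable family of sets $\sigma^\tau H(Q)$, where $\tau\in\mathbb Z$ and $Q$ is $P$ or an earlier problem. We claim that some $z\in H(P)$ satisfies

$$z\in H\ \Longrightarrow\ H(P)\subseteq H,\qquad\forall H\in\mathcal H.\tag{6.2}$$

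We need consider only sets $H=\sigma^\tau H(Q)$ that lie in the same class as $H(P)$ but do not contain it. For each of these, some lean strategy of $P$ has a stream with no $\tau$-shifted feasible stream of $Q$ eventually below it. By compactness, that stream has arbitrarily late windows on which no such shifted stream lies below it. These windows form a cheap family. Lemma 6.5(i) now gives $z$. We choose its entry $z_0$ so that no shift of $z$ is already in $Z$.

By (6.2),

$$\Theta=\{\tau:\sigma^\tau z\in H(P)\}=\{\tau:\sigma^\tau H(P)\subseteq H(P)\}.$$

This set is closed under addition. If it had elements of both signs, it would contain a pair $\pm\tau\ne0$, contrary to Step 1. Choose $e\in\{-1,1\}$ so that $e\tau\ge0$ on $\Theta$.

Let $U$ be the upper segment of $Z$ generated by $Z\cap H(P)$. It has no least element, and it may be empty. Insert each $\sigma^\tau z$ below $\sigma^\tau U$ and above the rest of $Z$. Order elements inserted at the same place by increasing $e\tau$. The enlarged order is shift-invariant.

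For $\tau\in\Theta$, we have $\sigma^\tau U\subseteq U$ and $e\tau\ge0$. So $z$ is now the least element of $Z\cap H(P)$.

Finally, suppose $\sigma^\tau z\in H(Q)$ for an earlier problem $Q$, whose least element is $z_Q$. By (6.2), we have $\sigma^\tau H(P)\subseteq H(Q)$, so $z_Q$ is a lower bound for $\sigma^\tau U$. Since that segment has no least element, $z_Q$ lies outside it. Hence $z_Q$ precedes $\sigma^\tau z$. This completes the induction.

**Step 3.** For a stream $c$, let $U(c)$ be the upper segment of $Z$ generated by those $z$ in the class of $c$ with $c\le^*z$. Rank streams first by class. Within a class, use these rules:

- Members of $E$ come first, and are ranked by $\kappa^\lambda$.
- Other streams are ranked by $U(c)$, a larger segment being better.
- Streams outside $E$ with the same segment are ranked by $\nu^z$ if the segment has a least element $z$, and by $D$ otherwise.

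This is a complete preorder. Lowering costs within a class preserves membership in $E$ and can only enlarge $U(c)$. Prefixing an entry preserves the class and membership in $E$, and replaces $U(c)$ by $\sigma^{-1}U(c)$. By Lemma 6.2, the criterion is Paretian and stationary.

In an easy problem, $V_N=\lambda N+o(N)$. A minimizer of $\kappa^\lambda$ has $m_0<\infty$, so it is lean and its stream is in $E$. It is therefore optimal.

In any other problem, let $z$ be the least element of $Z\cap H(P)$. A minimizer $x$ of $\nu^z$ has $n_0<\infty$, so $c(x)\le^*z$. Thus $x$ is lean and has the largest segment among lean strategies. It is therefore optimal.

In both cases every optimal strategy is lean, and so is average optimal. $\square$

We close by collecting the results. Here ZF+DC denotes set theory with the axiom of choice weakened to dependent choice.

**6.7 Theorem.** *Consider sensitive criteria that have an optimal strategy in every problem in $\mathcal R$.*

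*(i) Some such criterion selects only good strategies. No Borel one does, although a Borel one can achieve regret $O(h(N))$ for any prescribed non-decreasing $h(N)\to\infty$.*

*(ii) Under the continuum hypothesis, some such criterion is stationary and selects only average optimal strategies. No measurable one has both properties.*

*(iii) If set theory with an inaccessible cardinal is consistent, then the existence of the first criterion in (i) cannot be proved in ZF+DC, and the existence of the criterion in (ii) is independent of ZF+DC.*

*Proof.* Parts (i) and (ii) follow from Theorems 4.1, 5.1, 6.1, 6.4 and 6.6.

Under the assumption of (iii), Solovay (1970) gives a model of ZF+DC in which every subset of a Polish space has the Baire property and is universally measurable. Sections 4 and 5 use no choice beyond dependent choice, and section 4 uses the Borel hypothesis only to obtain the Baire property. So neither criterion exists in that model. The criterion in (ii) exists in Gödel's constructible universe, where choice and the continuum hypothesis hold. $\square$

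**Remark.** We do not know whether the continuum hypothesis is needed in Theorem 6.6, or whether "average optimal" can be replaced there by "good."

## REFERENCES

1. Basu, K. and T. Mitra. 2003. Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian. *Econometrica.* **71** 1557-1563.
2. Bouyer, P., U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. 2008. Infinite runs in weighted timed automata with energy constraints. *Lecture Notes in Computer Science.* **5215** 33-47.
3. Chichilnisky, G. 1996. An axiomatic approach to sustainable development. *Social Choice and Welfare.* **13** 231-257.
4. Diamond, P. A. 1965. The evaluation of infinite utility streams. *Econometrica.* **33** 170-177.
5. Flesch, J., A. Predtetchinski, W. D. Sudderth and X. Venel. 2026. Optimal strategies in Markov decision processes with finitely additive evaluations. arXiv:2603.04226.
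6. Gale, D. 1967. On optimal development in a multi-sector economy. *Review of Economic Studies.* **34** 1-18.
7. Heal, G. 1998. *Valuing the Future: Economic Theory and Sustainability.* Columbia University Press, New York.
8. Jonsson, A. 2023. An axiomatic approach to Markov decision processes. *Mathematical Methods of Operations Research.* **97**. arXiv:1701.02879.
9. Kechris, A. S. 1995. *Classical Descriptive Set Theory.* Springer-Verlag, New York.
10. Kingman, J. F. C. 1968. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B.* **30** 499-510.
11. Koopmans, T. C. 1960. Stationary ordinal utility and impatience. *Econometrica.* **28** 287-309.
12. Koopmans, T. C. 1967. Objectives, constraints, and outcomes in optimal growth models. *Econometrica.* **35** 1-15.
13. Lauwers, L. 2010. Ordering infinite utility streams comes at the cost of a non-Ramsey set. *Journal of Mathematical Economics.* **46** 32-37.
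14. Leizarowitz, A. 1985. Infinite horizon autonomous systems with unbounded cost. *Applied Mathematics and Optimization.* **13** 19-43.
15. Mather, J. N. 1991. Action minimizing invariant measures for positive definite Lagrangian systems. *Mathematische Zeitschrift.* **207** 169-207.
16. Mulmuley, K., U. V. Vazirani and V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica.* **7** 105-113.
17. Neyman, A. 2023. Additive valuations of streams of payoffs that satisfy the time value of money principle: a characterization and robust optimization. *Theoretical Economics.* **18** 303-340.
18. Schochetman, I. E. and R. L. Smith. 2005. Optimality criteria for deterministic discrete-time infinite horizon optimization. *International Journal of Mathematics and Mathematical Sciences.* **2005** 57-80. (Statement numbers refer to the manuscript of September 25, 2004.)
19. Solovay, R. M. 1970. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics.* **92** 1-56.
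20. Svensson, L.-G. 1980. Equity among generations. *Econometrica.* **48** 1251-1256.
21. Szpilrajn, E. 1930. Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae.* **16** 386-389.
22. Zame, W. R. 2007. Can intergenerational equity be operationalized? *Theoretical Economics.* **2** 187-202.
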